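# Unlabeled Motion Planning for Unit Discs at Separation 4 Is PSPACE-Complete in Polygons with One Hole

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ indistinguishable unit-disc robots that must move from given start positions to given target positions. In a simple polygon this is always possible if all these positions are at least $4$ apart and each component of the free space contains as many starts as targets. We show that this guarantee does not survive a single obstacle. In polygons with exactly one hole, deciding whether a solution exists is PSPACE-complete. This holds even if all start and target positions lie in one component of the free space, the starts are more than $4$ apart, and each target is farther than any prescribed constant from all other positions. Some solvable instances of this kind, of size polynomial in $m$, force a robot to reverse direction $2^{\Omega(\sqrt m)}$ times.

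## 1 Introduction

In multi-robot motion planning (MRMP), robots that share a workspace must reach their targets without hitting the walls or each other. In the *unlabeled* variant, any robot may take any target. The problem is hard in general, but it becomes easy when the start and target positions are spread out.

Adler et al. [2] proved that for unit discs in a simple polygon with $n$ edges, pairwise distance $4$ guarantees a solution, provided each free space component contains as many starts as targets. They find one in $O(n\log n+mn+m^2)$ time. Banyassady et al. [3] distinguished the *monochromatic* separation $\mu$, between two starts or two targets, from the *bichromatic* separation $\beta$, between a start and a target. They showed that $\mu=4$ cannot be lowered, and that no bichromatic separation is needed when the free space is connected.

These results assume a workspace without holes. Banyassady et al. end by asking what happens when there are obstacles, and point to interference between different free space components as the likely difficulty. We show that one obstacle already makes the problem intractable, even when all robots share a component.

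**Related work.** Hopcroft, Schwartz and Sharir [8] proved PSPACE-hardness for labeled rectangles. For unlabeled robots among obstacles, PSPACE-hardness was shown for unit squares by Solovey and Halperin [9], and for discs of two radii by Brocken et al. [4]. The closest result to ours is by Abrahamsen et al. [1], who proved it for unit discs in polygons with holes. Their workspace follows a planar graph, so the number of holes grows with the instance, and their theorem has no separation guarantee.

Positive results for polygons with holes assume in addition that starts and targets keep a distance $\omega$ from the obstacles. Solovey et al. [10] use separation $4$ and $\omega=\sqrt5$. Farhana, Filtser and Goldshtein [6] give several improved trade-offs, among them separation about $3.291$ with $\omega\approx1.354$.

**Contributions.** We prove that unlabeled MRMP for unit discs is PSPACE-complete in polygons with one hole, for $\mu=4+10^{-7}$ and any fixed $\beta$, with all starts and targets in one free space component (Theorem 14). At these separations the number of holes is optimal, by [2]. Thus simplicity of the workspace in [2, 3] cannot be relaxed to a bounded number of holes. Unless $\mathrm P=\mathrm{PSPACE}$, the clearance assumption in [6, 10] cannot be dropped either.

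Our workspace is a circular corridor with alcoves in which the robots start. A narrow window opens from the corridor's dead end onto its exit, and the robot in the dead end blocks the exit through this window. We adapted this way of blocking from the bichromatic lower bound of [3]. The blocker can make room only by displacing the next robot, and so on around the hole. All robots must therefore form one tight ring and turn together. The ring fits only if some robots buckle inward or outward, and these choices store a truth assignment. As the ring turns, small bumps in the walls test and change the assignment.

Like the reduction for squares in [1], ours starts from reconfiguration of satisfying assignments. Section 3 gives a continuous form of that problem, and Section 4 builds the instance. Sections 5 and 6 prove the two directions of the reduction.

## 2 Definitions and notation

We write $\mathcal D_r(p)$ for the open disc of radius $r$ about $p$, and $u(\theta)=(\cos\theta,\sin\theta)$. A position $p$ in the workspace $\mathcal W$ is *free* if $\mathcal D_1(p)\subset\mathcal W$. The free positions form the *free space*. Two robots collide if their positions are less than $2$ apart. A *solution* moves the robots continuously through free positions, without collisions, from the starts to the targets. Input coordinates are rational.

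For a 3-CNF formula $\Phi$, the *solution graph* has the satisfying assignments as vertices. Two of them are adjacent if they differ in one variable. We use two known results.

**Lemma 1 ([7]).** *Deciding whether two satisfying assignments of a 3-CNF formula are connected in its solution graph is PSPACE-complete. There are formulas with $k$ variables in which two connected assignments are at distance $2^{\Omega(\sqrt k)}$.*

**Lemma 2 ([5]).** *Given a set defined by a Boolean combination of rational polynomial inequalities of bounded degree, one can decide in polynomial space whether two rational points lie in the same connected component.*

A *wall* is a piece of $\partial\mathcal W$. A *chord* is a segment in $\mathcal W$ with both ends on walls.

**Lemma 3.** *Let $U\subset\mathcal W$ be bounded by walls and by non-crossing chords of length at most $2$. If $p\in U$ is free, then $\mathcal D_1(p)$ lies in the union of $U$ and the discs that have these chords as diameters.*

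*Proof.* A chord that meets $\mathcal D_1(p)$ cuts through it completely. So every point of $\mathcal D_1(p)\setminus U$ lies in a cap that is cut off by a chord and is at most a half-disc. Such a cap lies in the disc that has its base as a diameter. ∎

A wall *supports* a smooth arc if it is the parallel curve at distance $1$ on one side of the arc. Our arcs either have small curvature or are very short and bend away from the wall. A robot centered on such an arc touches the wall without crossing it. If it is displaced slightly toward the wall, it crosses it.

## 3 A continuous form of reconfiguration

Let $\Phi$ have $k\ge2$ variables, none occurring twice in a clause, and let $a,b$ be satisfying assignments. We write $+$ for true and $-$ for false. Form the following list of *instructions*, numbered $0,\dots,L+1$:

> idle; the $k$ unit clauses describing $a$; flip 1; the clauses of $\Phi$; flip 2; the clauses of $\Phi$; … ; flip $k$; the $k$ unit clauses describing $b$; idle.

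Instruction $t$ defines weights $w_i^+(t),w_i^-(t)$ for $1\le i\le k$.

- **Idle.** All weights are $21$.
- **Clause.** The weight $w_i^\sigma$ is $22-1/k$ if giving variable $i$ the value $\sigma$ satisfies the clause, and $20-1/k$ otherwise.
- **Flip $i$.** We set $w_i^\pm=1$. All other weights are $(20k+1)/(k-1)$.

Between consecutive integers we interpolate by convex combinations, using the step function $10x^3-15x^4+6x^5$. Outside $[0,L+1]$ the weights are constant. A *run* is a continuous path of pairs $(t,\eta)\in\mathbb R\times\mathbb R^k$ with
$$-\sqrt{w_i^-(t)}\le\eta_i\le\sqrt{w_i^+(t)}\qquad\text{for all } i .$$

**Lemma 4.**

1. *If $a$ and $b$ are connected, there is a run within $[0,L+1]$ from $t=0$ to $t=L+1$ with $\|\eta\|^2\ge20k+1$ throughout and all $|\eta_i|=\sqrt{21}$ at both ends.*
2. *If there is a run within $[1,L]$ from $t=1$ to $t=L$ with $\|\eta\|^2>20k-1$ throughout, then $a$ and $b$ are connected. If $t$ has $r$ monotone pieces along the run, their distance is at most $rk$.*

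*Proof.* The *total* of an assignment $\sigma$ is $\sum_i w_i^{\sigma_i}(t)$. It equals $21k$ at an idle instruction and $20k+2$ at a flip. At a clause it equals $20k-1$ plus twice the number of true literals.

(1) Keep $\eta$ at the corner of its box given by the current assignment, initially $a$. To change variable $i$, move $t$ to flip $i$ and move $\eta_i$ across its interval. The other coordinates contribute $20k+1$ during this change. Follow a path from $a$ to $b$ in this way, and then move $t$ to $L+1$. Every clause that we pass is satisfied.

(2) On $[1,L]$ all totals are at most $20k+5$. Hence $\eta_i^2>\min(w_i^+,w_i^-)-6$. This is positive unless $t$ lies in the open interval $I_i$ of radius $1$ about flip $i$. So the sign of $\eta_i$ changes only in $I_i$. Whenever $t$ is at a clause, the sign vector satisfies that clause.

List the intervals $I_i$ in the order visited, merging consecutive visits to the same interval. Before the first visit, $t$ sweeps the first block of clauses, so the sign vector is $a$. After the last visit it is $b$. Between visits to different intervals, $t$ sweeps all clauses of $\Phi$ with a constant sign vector. Each merged visit changes at most one sign. This gives a walk from $a$ to $b$ in the solution graph, with at most $k$ steps per monotone piece. ∎

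## 4 The construction

Let $m=O(k)$ be even, at least $4k+6$, and larger than a suitable absolute constant. Put $\varepsilon=10^{-3}$. Let $\delta$ be a sufficiently small inverse polynomial in the size of $\Phi$, and put $z^*=(L+1)\delta$.

The notation $O(\cdot)$ hides absolute constants. The notation $O^*(\cdot)$ hides factors that are polynomial in the size of $\Phi$ and independent of $\delta$. Terms $o(1)$ tend to zero as $m\to\infty$.

### 4.1 The ring

We place *ports* $P_1,\dots,P_m$ in clockwise order, with indices taken modulo $m$. The top of the ring is a fixed structure, the *gate*, built on the following points.

| Point | Definition | Approximate coordinates |
|---|---|---|
| $P_m$ | $(0,2\sin15^\circ)$ | $(0,\ 0.518)$ |
| $P_1,\ P_{m-1}$ | $(\pm2\cos15^\circ,0)$ | $(\pm1.932,\ 0)$ |
| $P_2,\ P_{m-2}$ | $(\pm(2+2\cos15^\circ),0)$ | $(\pm3.932,\ 0)$ |
| $A,\ B$ | $P_{m-1}\pm u(120^\circ)$ | $(-2.432,\ 0.866),\ (-1.432,\ -0.866)$ |
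| $C$ | $P_m+u(120^\circ)$ | $(-0.5,\ 1.384)$ |
| $E$ | $C+2u(-74^\circ)$ | $(0.051,\ -0.539)$ |
| $G,\ H$ | $P_1\pm u(120^\circ)$ | $(1.432,\ 0.866),\ (2.432,\ -0.866)$ |
| $s_1$ | $E+u(-70^\circ)$ | $(0.393,\ -1.479)$ |

We call $P_{m-1},P_m,P_1$ the *gate ports*. The ports $P_{4i}$ with $1\le i\le k$ are *bits*, and all others are *guides*.

The guides lie on the long arc from $P_2$ to $P_{m-2}$ of a circle $\Gamma$, whose center $o$ is on the negative $y$-axis. Guides with consecutive indices are $2$ apart. The guides $P_{4i-1}$ and $P_{4i+1}$ are $\ell=2\sqrt{4-20\delta^6}$ apart, and $P_{4i}$ is their midpoint. These conditions determine the radius $R=\Theta(m)$ of $\Gamma$. The bits are at distance $R_0=R-\Theta(1/m)$ from $o$.

Let $d_j$ be the unit vector from $P_j$ toward $P_{j+1}$. For guides and bits,  let $e_j$ be the unit vector pointing away from $o$. Let $e_{m-1}=u(-80^\circ)$, $e_m=u(90^\circ)$ and $e_1=u(-100^\circ)$. At every port other than a bit,
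$$\langle e_j,d_{j-1}\rangle>0>\langle e_j,d_j\rangle. \tag{1}$$
Both products have absolute value $\Theta(1/m)$ at guides, and at least $\sin5^\circ$ at gate ports. So a robot that moves in direction $e_j$ moves away from both its neighbors.

**The reference motion.** For a guide or bit, let $Q_j(z)$ be $P_j$ rotated clockwise about $o$ by the angle $z/R$. For small $z$ we define the remaining points as follows, each near its port.

- $Q_1(z)$ lies on the line through $P_1$ with direction $30^\circ$, at distance $2$ from $Q_2(z)$.
- $Q_{m-1}(z)$ lies on the parallel line through $P_{m-1}$, at distance $2$ from $Q_{m-2}(z)$.
- $Q_m(z)$ is at distance $2$ from both of these points.

Put $v_j=Q_j'(0)$. Consecutive distances are constant, so $\langle v_j,d_j\rangle=\langle v_{j+1},d_j\rangle$. This value is positive and $\Theta(1)$. The vectors $v_2$ and $v_{m-2}$ have the same horizontal component. Hence $v_{m-1}=v_m=v_1$, with direction $30^\circ$.

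Differentiating the distance conditions twice gives $Q_1''(0)=(\frac16+o(1))v_1$ and $Q_{m-1}''(0)=-(\frac16+o(1))v_1$. It then gives
$$\langle Q_m''(0),u(-15^\circ)\rangle>0>\langle Q_m''(0),u(15^\circ)\rangle .$$
So $Q_m''(0)$ is within $15^\circ$ of straight down, and the arc $Q_m$ bends away from $C$.

### 4.2 Ordinary chambers

The *track* is $\Gamma$, modified near each bit. Within distance $0.9$ of $P_{4i}$, it is the thin band that contains, on the ray from $o$ through $Q_{4i}(z)$, the points with radius between
$$R_0-\delta^3\sqrt{w_i^-(z/\delta)}\quad\text{and}\quad R_0+\delta^3\sqrt{w_i^+(z/\delta)} .$$
Between distances $0.9$ and $1.1$, both boundaries return smoothly to $\Gamma$. All these curves have curvature $O(1/m)$. The *corridor* lies between the two walls that support the track from outside and from inside.

For $2\le j\le m$, the *frame* $j$ has its origin at $P_{j-1}$ and has $P_j$ on its positive $x$-axis. Its $y$-axis points outward for even $j$ and inward for odd $j$. There is one exception: frame $m$ has the axes of the global frame.

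For $3\le j\le m-2$, the *chamber* $W_j$ is the part of the corridor between $P_{j-1}$ and $P_j$, together with an *alcove*. To make the alcove, work in frame $j$ and open the upper corridor wall between points $X,X'$ whose $x$-coordinates differ by exactly $2$. Choose them within $O(1/m)$ of $(0,1)$ and $(2,1)$. The wall of the alcove runs

- from $X'$ straight up to the circle of radius $3-\varepsilon/2$ about the origin,
- along this circle to the line $x=-1$,
- down to $(-1,1.1)$, and straight to $X$.

The openings need some care. By (1), the $x$-coordinates of the outer contact points $P_{j-1}+e_{j-1}$ and $P_j+e_j$ differ by $2+\Theta(1/m)$. We center an outer opening between them. If one of the two ports is a bit, we shift an inner opening away from it. As a result, a piece of wall of length $\Omega(1/m)$ remains on each side of every outer contact point, and of the inner contact point of every bit.

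For $2\le j\le m-2$, *door* $j$ is the chord from $P_j+e_j$ to $P_j-e_j$. If the latter point lies in an opening, we use the nearer end of that opening instead. Door $j$ separates $W_j$ from $W_{j+1}$.

### 4.3 The gate

Door $m-1$ is $AB$, door $m$ is $CE$, and door $1$ is $GH$. Each has length $2$. The remaining parts of the workspace have the following boundaries. Directions refer to the global frame.

- **$W_{m-1}$.** Start with door $m-2$. Follow the circle of radius $R+1$ about $o$ to the ray from $A$ with direction $140^\circ$, and this ray to $A$. Take the door $AB$, and go straight down from $B$ to the circle of radius $3-\varepsilon/2$ about $P_{m-2}$. Return to door $m-2$ as in an ordinary alcove.
- **$W_m$.** Start with the door $AB$. Follow the ray from $B$ with direction $300^\circ$ to the ray from $E$ with direction $196^\circ$, and this ray to $E$. Continue with the door $EC$, the ray from $C$ with direction $80^\circ$, the circle of radius $3-\varepsilon/2$ about $P_{m-1}$, and the ray from $A$ with direction $120^\circ$.
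- **The junction.** This is the triangle $CEG$.
- **The exit.** This is a long rectangle erected on $CG$ in direction $75^\circ$. Note that $|CG|=2$.
- **$W_1$.** Start with the *window* $EG$ and the door $GH$. Go straight from $H$ to $E+2u(-30^\circ)$, and along the circle about $E$ to $E+2u(-70^\circ)$. Return to $E$ along the unit half-circle about $s_1$ through $s_1+u(200^\circ)$.
- **$W_2$.** Start with the door $GH$. Follow the ray from $H$ with direction $300^\circ$, then the circle of radius $R-1$ about $o$, then door $2$. Go straight up to the circle of radius $3-\varepsilon/2$ about $P_1$. Follow it to the ray from $G$ with direction $74^\circ$, and this ray to $G$.

We make two small changes. First, we blunt the corners $B,C,H$ by inserting the walls that start there and support the arcs $Q_{m-1},Q_m,Q_1$ for $0\le z\le z^*$. The walls that left these corners in directions $300^\circ,75^\circ,300^\circ$ now start at the far ends of the new pieces. Second, we move the corner at $G$ by $\sqrt\delta$ in direction $30^\circ$, so that the exit keeps width at least $2$. The letters still denote the points in the table.

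The chambers and the junction are topological discs that are glued in one cycle and do not otherwise overlap. The exit is attached along a single chord. So the workspace has exactly one hole, with $B,E,H$ on its boundary. The window has length $4\sin29.5^\circ+o(1)<1.98$, so no robot can cross it.

### 4.4 Start and target positions

The start $s_1$ is in the table. For $2\le j\le m$, we define in frame $j$
$$s_j=2u(\varphi_j)-(0,\varepsilon_j).$$
Here $\varphi_j$ increases in equal steps from $\varphi_2=65^\circ$ to $\varphi_m=85^\circ$. We set $\varepsilon_j=\varepsilon$ if $j\equiv0,1\pmod4$, and $\varepsilon_j=2\varepsilon$ otherwise. This is the familiar trick of staggering a row of discs to shorten it.

The targets lie on the axis of the exit, at distance more than $\max(\beta,5)$ from each other and from all starts.

**Lemma 5.** *Any two starts are more than $4+10^{-7}$ apart.*

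*Proof.* For $j\ge2$, consecutive starts $s_j,s_{j+1}$ are on opposite sides of the corridor, at distance more than $4.1$. The starts $s_j,s_{j+2}$ are at distance $\sqrt{16+\varepsilon^2}-O(1/m)$ or more, which exceeds $4+10^{-7}$ for large $m$. The distances from $s_1$ to $s_{m-1},s_m,s_2,s_3$ exceed $4.18,\ 4.08,\ 4.06,\ 4.39$, and $|s_ms_2|>4.5$. All other pairs are more than $5$ apart. ∎

Finally we round. The boundary consists of $O(m)$ arcs of bounded curvature. They meet at angles bounded away from $0$ and $2\pi$, and non-adjacent arcs are at least $\delta^2$ apart. So in polynomial time we can compute a rational polygon with one hole that contains the $\delta^{10}$-neighborhood of the workspace and lies in its $2\delta^{10}$-neighborhood. We move the starts and targets by at most $\delta^{11}$ to rational points. Lemma 5 remains true.

Section 5 works in the unrounded workspace, and its motions remain valid after rounding. Section 6 allows for errors of $O(\delta^{10})$.

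### 4.5 Buckling

Let $\kappa=\sqrt{1-\ell^2/(4R^2)}$. The next lemma measures how much length a robot saves by buckling at a bit.

**Lemma 6.** *Let two robots be at $Q_{4i-1}(z)$ and $Q_{4i+1}(z+\Delta)$, with $|\Delta|=O^*(\delta^2)$. Let a third robot between them be at distance $R_0+y$ from $o$, with $|y|=O(\delta^3)$, and within $O^*(\delta^2)$ of their bisector. If it is at distance at least $2-O(\delta^{10})$ from both, then*
$$2\kappa\Delta\ge20\delta^6-y^2-O^*(\delta^7).$$
*Conversely, if it lies on the bisector and $2\kappa\Delta\ge20\delta^6-y^2+\delta^6/(2k)$, it collides with neither.*

*Proof.* The outer two robots are at distance $\ell'=\ell+\kappa\Delta+O(\Delta^2)$. The third is at distance $h=|y|+O(|\Delta|)+O^*(\delta^4)$ from the line through them. To avoid both, it needs $\ell'\ge2\sqrt{4-h^2}$, and on the bisector this suffices. Both claims now follow from
$$\ell'-2\sqrt{4-h^2}=(\kappa+O^*(\delta^2))\Delta+\tfrac12(y^2-20\delta^6)+O^*(\delta^7).\qquad∎$$

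## 5 From a reconfiguration to a motion plan

A *ring configuration at $z$* has robot $j$ at $Q_j(z)$, except that each robot at a bit is displaced radially by $\pm(1-\sqrt\delta)\sqrt{21}\,\delta^3$. For $z\in\{0,z^*\}$ it is free and collision-free, whatever the signs. We assemble the ring, turn it, and then release it. Clearances of constant size can be checked from the table.

**Lemma 7.** *Every ring configuration at $0$ can be reached from the starts.*

*Proof.* We describe the reverse motion.

*Step 1.* Move robots $m-1,m,1$ together to $A+u(\theta)$, $C+u(\theta)$, $G+u(\theta)$. Decrease $\theta$ from $300^\circ$ until $\langle G+u(\theta)-E,\,u(-15^\circ)\rangle=1$, which happens at $\theta\approx256.7^\circ$.

These robots roll beneath the corners $A,C,G$. The opposite corners $B,E,H$ are at distance $2$ from $A,C,G$ respectively, and the walls through them come no closer. Robot $1$ stays at distance at least $1$ from $E$. So all three remain free.

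The three robots undergo a common translation $(x,y)$ with $-0.74<x\le0$ and $|y|\ge0.14|x|$. Meanwhile, rotate all other robots rigidly about $o$, with parameter $z=x/\langle v_2,u(0)\rangle$. They stay on the track. Robots $2$ and $m-2$ move by $x+O(x^2/m^2)$ horizontally and by $O(|x|/m)$ vertically. So their squared distances to robots $1$ and $m-1$ are at least
$$4-O(x^2/m^2)+(0.14-O(1/m))^2x^2\ge4 .$$

*Step 2.* Move robot $1$ in direction $255^\circ$ to $E+u(-15^\circ)$, and then around $E$ to $s_1$. The straight part starts perpendicular to its contact with robot $m$, and leads away from robot $2$. Robot $m$ is at about $(-0.730,0.411)$, more than $2.1$ from the circular part.

*Step 3.* Move robots $2,\dots,m$ to their starts in this order. Each path is given in the robot's own frame.

- Robot $2$ goes from about $(1.27,0)$ straight to $(0.9,0.5)$, and then straight to $s_2$.
- Robot $j$, for $3\le j\le m-2$, goes back along the track to the axis of its opening. It follows this axis to height $\sqrt3-\varepsilon_j$, and then follows the arc $2u(\varphi)-(0,\varepsilon_j)$, $60^\circ\le\varphi\le\varphi_j$. This arc stays more than $1.005$ from the corner $(0,1)$.
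- Robot $m-1$ goes straight to the beginning of its arc and follows it.
- Robot $m$ continues clockwise around $C$ to $C+u(170^\circ)$, and then goes straight to $s_m$. It can pass $A$ because $|AC|=2$.

Each robot $j<m$ moves away from robot $j+1$. The nearest occupied start lies on the other side of the corridor, more than $2$ from the path. ∎

**Lemma 8.** *If $a$ and $b$ are connected, then some ring configuration at $0$ can be moved to a ring configuration at $z^*$.*

*Proof.* Follow the run from Lemma 4(1). Put $y_i=(1-\sqrt\delta)\delta^3\eta_i$, and let $M$ be the mean of the numbers $y_i^2$. Then $M\ge20\delta^6+\delta^6/(2k)$. Put $\Delta_i=(M-y_i^2)/(2\kappa)$, so that $\sum_i\Delta_i=0$.

Place each robot $j$ that is not at a bit at $Q_j(z_j)$, where
$$z_j=\delta t+\sum_{4i<j}\Delta_i .$$
The gate robots and robots $2$ and $m-2$ all have parameter $\delta t$. Place robot $4i$ on the bisector of its neighbors, at distance $R_0+y_i$ from $o$.

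There are no collisions, by Lemma 6. The parameter of robot $4i$ differs from $\delta t$ by $O^*(\delta^6)$, so the factor $1-\sqrt\delta$ keeps it in the band. At both ends of the run, all $\Delta_i$ vanish. ∎

**Lemma 9.** *The targets can be reached from every ring configuration at $z^*$.*

*Proof.* Let the three gate robots continue with the constant velocities $Q_j'(z^*)$. The others keep rotating rigidly about $o$.

Two touching gate robots have a constant relative velocity perpendicular to their contact, so they do not collide. For the pairs $(1,2)$ and $(m-2,m-1)$, the initial relative velocity is perpendicular to the contact and has length $1/\sqrt3+o(1)$. After time $s$, their squared distance is $4+(\frac13+o(1))s^2$.

The gate robots leave their supporting walls along tangents. Stop when robot $m$ reaches the axis of the exit. Each gate robot has then moved by $\sqrt2-1+o(1)$ in direction $30^\circ+o(1)$, without meeting a wall. Robots $1$ and $2$ are now more than $2.01$ apart. Advance robot $1$ by a further $0.005$. It is then more than $2$ to the right of the axis.

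Robot $m$ now leaves along the axis. Robots $m-1,m-2,\dots,2$ follow one at a time, taking the farthest empty target. Each follows the track, goes around $A$ to $P_{m-1}$, continues in direction $30^\circ$ to the unit circle about $C$, and follows this circle to $P_m$. From there it takes the route of robot $m$. In the gate this path never lies to the right of the axis, so it avoids robot $1$.

Last, robot $1$ moves to the point $(0.9,0.5)$ of frame $2$, joins the track, and leaves in the same way. ∎

The paths in Lemmas 7 and 9 also show that all starts and targets lie in one free space component, whether or not $a$ and $b$ are connected.

## 6 From a motion plan to a reconfiguration

We now show that every solution must assemble the ring and turn it through all the instructions.

### 6.1 Local constraints

Fix a small absolute constant $\rho>0$. A robot is *near* $P_j$ if it is within distance $\rho$ of it. We then write its position as $P_j+c\,v_j-g\,e_j$, and call $c$ its *progress* and $g$ its *gap*.

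**Lemma 10.** *If robots near $P_j$ and $P_{j+1}$ have coordinates $(c,g)$ and $(c',g')$, then*
$$c'-c\ \ge\ \Omega\!\left(\frac{|g|+|g'|}{m}\right)-O(c^2+c'^2+\delta^3). \tag{2}$$

*Proof.* Put $\alpha=-\langle e_j,d_j\rangle$ and $\alpha'=\langle e_{j+1},d_j\rangle$. Expanding the condition that the robots are at least $2$ apart gives
$$\langle v_j,d_j\rangle(c'-c)\ge\alpha g+\alpha'g'-O(c^2+c'^2+g^2+g'^2).$$
We show that $\alpha g-O(g^2)\ge\Omega(|g|/m)-O(c^2+\delta^3)$. The argument for $g'$ is the same.

At a bit, the two walls give $|g|=O(c^2+\delta^3)$, which suffices. At any other port, the supporting wall gives $g\ge-O(c^2+\delta^{10})$, so only positive $g$ needs attention.

At a gate port, $\alpha\ge\sin5^\circ$ and $g=O(\rho)$, so the linear term dominates. At a guide, the inner end of the door is at radius $R-1$, within $O(1/m)$ of $P_j-e_j$. Hence $g=O(c^2+m^{-2})$. So either $g=O(c^2)$, or $g=O(m^{-2})$ and the linear term dominates because $\alpha=\Theta(1/m)$. ∎

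Put $t_j=z^*+(m-j)\delta$ for $1\le j\le m$. *Cut* $j$ is the short cross-section of the free space at $P_j$ on which the progress equals $t_j$.

For $j<m$, the cut crosses the narrow neck at door $j$, and all its points are within $o(1)$ of $P_j$. Cut $m$ is a vertical segment in the junction, between the unit circles about $C$ and $E$. Up to $o(1)$, it runs from $P_m$ down to $P'\approx(0,0.460)$.

The cuts divide the robots' free space component into *zones* $Z_1,\dots,Z_m$ and a final part that contains the targets. Zone $Z_1$ is the part before cut $1$. Zone $Z_j$ extends from cut $j-1$, included, to cut $j$, excluded. Thus $s_j\in Z_j$.

**Lemma 11.** *There is a constant $\rho'>0$ such that the following hold for large $m$.*

1. *For $2\le j\le m$, if a robot is within $\rho'$ of $P_{j-1}$, then every other robot in $Z_j$ is near $P_j$.*
2. *Consider the first moment at which a robot is on cut $m$. If $Z_1$ is not empty then, this robot is near $P_m$ and every robot in $Z_1$ is near $P_1$.*

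*Proof.* As $m\to\infty$, the gate converges to a fixed shape, and so do the ordinary chambers in their frames. Limits of free, non-colliding positions are free and non-colliding. By compactness, it suffices to prove the statements for the limit shapes, with "at" in place of "near" and "within $\rho'$ of".

(1) The chamber $W_j$ lies in $\mathcal D_3(P_{j-1})$. Its doors have length $2$. For $j<m$ their midpoints are $P_{j-1}$ and $P_j$. By Lemma 3, every free point of $W_j$ other than $P_j$ is at distance less than $2$ from $P_{j-1}$.

For $j=m$, the midpoint $K$ of $CE$ is at distance about $1.76$ from $P_{m-1}$. So all free points of $W_m$ lie in $\mathcal D_2(P_{m-1})$. The rest of $Z_m$ lies in the triangle $KP_mP'$. Since $|P_{m-1}P'|<1.99$, this triangle also lies in $\mathcal D_2(P_{m-1})$, except for $P_m$.

(2) The chord from $E$ to $E+2u(-45^\circ)$ splits $W_1$ into a *back part*, containing $s_1$, and a *front part*. A robot can cross this chord only at its midpoint $J$. The free points of the back part are the points $E+u(\theta)$ with $-70^\circ\le\theta\le-45^\circ$. They are all within $2\cos2^\circ<2$ of $K=E+u(106^\circ)$.

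The robot on cut $m$ came through $K$. When it last did so, the back part was therefore empty. Since then the robot has stayed in the triangle $KP_mP'$, whose vertices are within $1.94$ of $J$. So the back part is still empty. These bounds have constant margins, so this conclusion also holds for large finite $m$.

The front part lies in $\mathcal D_{2.9}(P_m)$. The point $J$ and the midpoint of the window lie in $\mathcal D_2(P_m)$. By Lemma 3, every free point $q\ne P_1$ of the front part has $|qP_m|<2$.

Let the robot on the cut be at $p=P_m-(0,y)$, where $0\le y<0.06$. Let another robot be at $q$ in the front part. Then $|qP_m|>1.94$, which in the front part implies that $q$ is more than $0.03$ below $P_m$. If $y>0$, this gives $|pq|<|P_mq|\le2$, a collision. Hence $p=P_m$ and $q=P_1$. ∎

### 6.2 The ring is forced

A configuration is *closed* if there is a robot near every port. Suppose that one robot of a closed configuration has $|c|=O^*(\delta)$. Applying (2) around the ring in both directions shows that
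$$\text{all progress values agree up to }O^*(\delta^2),\ \text{ and all gaps are }O^*(\delta^2). \tag{3}$$

**Lemma 12.** *In every solution there is a time interval during which the configuration is closed and the progress of the robot near $P_m$ goes from $0$ to $z^*$, staying in $[0,z^*]$.*

*Proof.* Initially $Z_1\cup\dots\cup Z_j$ contains exactly $j$ robots, and at the end it contains none. Let $\tau$ be the first time at which it contains fewer than $j$ robots for some $j$. Take the largest such $j$. At time $\tau$, one robot is on cut $j$ and exactly $j-1$ robots are before it.

Suppose that $j<m$. Then $Z_{j+1}$ contains a second robot. By Lemma 11(1), that robot is near $P_{j+1}$. By (2), its progress is at least $t_j-O^*(\delta^2)>t_{j+1}$. So it is beyond cut $j+1$, a contradiction.

Hence $j=m$, and $\tau$ is the first time at which a robot is on cut $m$. For every $i<m$, the set $Z_1\cup\dots\cup Z_i$ still contains at least $i$ robots.

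By Lemma 11(2), the robot on the cut is near $P_m$, and $Z_1$ contains exactly one robot, which is near $P_1$. The progress of this robot is less than $t_1$. So by (2) it is within $O^*(\delta)$ of $P_1$. By Lemma 11(1) and the count above, $Z_2$ contains exactly one robot. By (2), that robot is within $O^*(\delta)$ of $P_2$.

We continue in this way. At each step the progress drops by at most $O^*(\delta^2)$ and stays below $t_1$, so the bounds are uniform. Thus the configuration is closed at time $\tau$.

Now go backward in time. The progress of the robot near $P_m$ stays at most $t_m=z^*$. As long as it is nonnegative, (3) keeps every robot within $O^*(\delta)$ of its port. By continuity, the configuration stays closed. The start configuration is not closed, so the progress must reach $0$. ∎

**Lemma 13.** *If the instance has a solution, then $a$ and $b$ are connected. If their distance is $D$, the $x$-coordinate of some robot has at least $D/k$ monotone pieces.*

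*Proof.* Use the interval from Lemma 12, and number the robots by their ports. Write the position of each robot $j$ that is not at a bit as $Q_j(z_j)-\gamma_je_j$. Let robot $4i$ be at distance $R_0+y_i$ from $o$. Put $t=z_m/\delta$, and pass to a subinterval on which $t$ goes from $1$ to $L$ within $[1,L]$.

By (3), all $z_j$ equal $\delta t+O^*(\delta^2)$. So every robot is alongside its supporting wall, and $\gamma_j\ge-O(\delta^{10})$.

Replace the position of each robot that is not at a bit by $Q_j(z_j)$. The directions between neighbors are within $O^*(\delta)$ of the vectors $d_j$. So by (1), the replacement shortens no distance between neighbors by more than $O(\delta^{10})$.

If neither $j$ nor $j+1$ is a bit, then $|Q_j(z)Q_{j+1}(z)|=2$ for all small $z$. Therefore
$$z_{j+1}-z_j\ge-O(\delta^{10}).$$
Across a bit, Lemma 6 gives
$$2\kappa(z_{4i+1}-z_{4i-1})\ge20\delta^6-y_i^2-O^*(\delta^7).$$
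The differences sum to zero around the ring. Hence
$$\sum_i y_i^2\ge20k\,\delta^6-O^*(\delta^7).$$

By (3) and the walls at the bits, $y_i/\delta^3$ is within $O^*(\delta)$ of the interval $\big[-\sqrt{w_i^-(t)},\sqrt{w_i^+(t)}\big]$. Let $\eta_i$ be the nearest point of this interval. Then $(t,\eta)$ is a run with $\|\eta\|^2\ge20k-O^*(\delta)>20k-1$, and Lemma 4(2) applies.

Since $e_m$ is vertical, $t$ is an increasing function of the $x$-coordinate of robot $m$. This gives the second claim. ∎

We can now state the main result.

**Theorem 14.** *Fix any $\beta\ge0$. Deciding whether an instance of unlabeled motion planning for unit discs has a solution is PSPACE-complete, even if*

- *the workspace is a polygon with exactly one hole,*
- *the monochromatic separation is at least $4+10^{-7}$ and the bichromatic separation is at least $\beta$, and*
- *all start and target positions lie in the same free space component.*

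*Moreover, there are solvable instances of this kind, of size polynomial in the number $m$ of robots, in which every solution makes some robot reverse its horizontal direction $2^{\Omega(\sqrt m)}$ times.*

*Proof.* The instance of Section 4 is computed in polynomial time and has one hole. It has the stated separation by Lemma 5 and the choice of targets. Its starts and targets lie in one component, as shown in Section 5. By Lemmas 7–9 and 13, it is solvable if and only if $a$ and $b$ are connected. So Lemma 1 gives PSPACE-hardness. Since $m=O(k)$, Lemmas 1 and 13 also give the bound on reversals.

For membership, the collision-free configurations form a semialgebraic set of polynomial description size and bounded degree. Apply Lemma 2 to each assignment of robots to targets in turn. ∎

## 7 Conclusion

At separation $4$, the first hole takes unlabeled motion planning for unit discs from guaranteed solvability to PSPACE-completeness. Interference between different components is not needed for this. One component can obstruct itself through a single narrow gap.

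Our monochromatic separation is only slightly above $4$, and we have not optimized it. What is the largest separation at which the problem with one hole stays hard? Our instances also rely on clearances that are inverse polynomial in the input size. We do not know whether the problem with one hole and separation $4$ stays hard when solvable instances are promised to have a solution with constant clearance.
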